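# Sharp Limits on the Conditioning of Lambertian Inverse Rendering With Spherical Harmonics

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well conditioned the separation of albedo from lighting can be, in the order-$d$ spherical harmonic model of a convex Lambertian object with known geometry. Conditioning is measured by the spectral gap of the Fisher information for the albedos under unit Gaussian noise. The spherical harmonic matrix is assumed to have full column rank. For log-albedos on $N$ pixels, we prove that $N$ times the gap never exceeds the sum of the $d+1$ largest squared singular values of the image matrix, although that matrix can have rank $(d+1)^2$. This holds for all shapes, textures and lightings. It is sharp in every order when arbitrary real lighting coefficients are allowed. For isotropic lighting and absolute albedo errors, we find the largest gap over all shapes in closed form, and show that a sphere sampled on a spherical $4d$-design attains it. With nine harmonics and equal point sources placed on a 4-design, an untextured object is optimal if and only if its normals form a 5-design. The bounds also apply to the diagonally rescaled matrix of the subspace algorithm of Nguyen and Do.**

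***Index Terms*—Inverse rendering, Lambertian surfaces, spherical harmonics, matrix factorization, spectral gap, spherical designs, Hersch inequality.**

## I. Introduction

Inverse rendering seeks the texture of an object, and the light falling on it, from photographs. For a convex Lambertian object under distant lights, Nguyen and Do [1] wrote this task as a factorization $Y=\Phi SX$. Here $Y$ holds $J$ images of $N$ pixels each, $\Phi$ is the diagonal matrix of albedos, and $X$ holds the lighting coefficients. The known matrix $S$ contains the $M=(d+1)^2$ spherical harmonics (SHs) of degree at most $d$, evaluated at the normals.

When $X$ has full row rank, they proved that the factorization is unique up to scale exactly when $S$ has *nonseparable full rank* (NSFR). This in turn is equivalent to
$$\operatorname{rank}\big((I-SS^\dagger)\odot(SS^T)\big)=N-1, \tag{1}$$
where $\odot$ is the entrywise product. To select good pixels, they used a heuristic involving the distance between the two smallest eigenvalues of a matrix of the same form.

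A rank test cannot tell a good object from a barely adequate one. We therefore ask: *how large can this spectral gap be, and which objects make it largest?*

Our first contribution is a bound valid for every shape, texture and lighting. The gap is limited by the top $d+1$ singular values of the data alone, that is, by three out of nine in the usual model. This is a property of spherical harmonics. An unstructured matrix of the same width can do better by a factor of order $\sqrt M$. The bound is attained for every $N$ above a constant multiple of $d^2$, even from a single viewpoint, if the texture and the real matrix $X$ may be chosen freely.

Our second contribution solves the shape optimization problem for every isotropic lighting. For $d=2$ and equal point sources on a 4-design, the gap of an untextured object is at most $9/127$ of the image energy per pixel, and equality characterizes spherical 5-designs. Twelve samples, one on each face of a regular dodecahedron, are optimal. Such normals must be collected from more than one viewpoint. For nearly flat objects under fixed isotropic lighting of full row rank, we find the sharp exponent in the decay of the best possible gap.

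Sec. II discusses earlier work and Sec. III collects background. Sec. IV defines the gap. Sec. V treats arbitrary lighting and Sec. VI treats isotropic lighting. Sec. VII covers sharpness and the single viewpoint, and Sec. VIII concludes. The lemmas are proved in the appendices.

## II. Related Work

The SH model is due to Ramamoorthi and Hanrahan [2] and to Basri and Jacobs [3]. The former analyzed the conditioning of lighting recovery through the decay of the reflection kernel. Ramamoorthi [4] showed how the set of visible normals changes the principal components of the images. These works do not optimize over shapes with an unknown albedo at each pixel. Basri *et al.* [5] found the Lorentz ambiguity of the first-order model. We use the same symmetry in every order, through the classical spinor description of SHs [6].

The factorization is an instance of blind gain calibration. Li *et al.* [7] found the exact number of images needed for uniqueness when $S$ and $X$ are generic. Ling and Strohmer [8] and Li *et al.* [9] proved stable recovery for random sensing matrices. The algorithm of [9] was applied to inverse rendering, but its guarantee assumes a Gaussian matrix. Our bounds are deterministic and hold for every SH matrix of full column rank. We know of no earlier sharp bound for this class.

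The model for our first theorem is Hersch's inequality [10]: among metrics of given area on the two-sphere, the round one maximizes the first nonzero Laplace eigenvalue. We borrow his device of centering test functions by a Möbius transformation. We prove the centering step by the standard potential argument for radial isotropic position (see also [11]). Hersch then uses conformal invariance of the Dirichlet energy. Our energy is nonlocal and depends on the normals, so a new estimate is needed. It is a rank bound, analogous to the finite-rank commutator behind the Christoffel–Darboux formula [12].

For whitened data, our quadratic form is the Dirichlet form of a Berezin transform. Ioos *et al.* [13] found the asymptotic gap of such transforms in the quantization of a fixed Kähler manifold, and Shmoish [14] computed spectra in homogeneous cases. Here the order is fixed and the configuration is arbitrary.

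## III. Preliminaries

### A. Harmonics and Designs

Let $\nu$ be the uniform probability measure on the unit sphere. Let $\mathcal H_\ell$ be the space of real SHs of degree $\ell$. Then $\mathcal V_t=\bigoplus_{\ell\le t}\mathcal H_\ell$ consists of the polynomials of degree at most $t$ on the sphere.

Write $h_\ell(n)\in\mathbb R^{2\ell+1}$ for the vector of standard real SHs of degree $\ell$, scaled so that
$$h_\ell(n)\cdot h_\ell(n')=P_\ell(n\cdot n'),$$
where $P_\ell$ is the Legendre polynomial. Thus $|h_\ell(n)|=1$, and we may take $h_1(n)=n$. Row $i$ of $S$ is $\big(\sqrt{(2\ell+1)/4\pi}\,h_\ell(n_i)\big)_{\ell\le d}$, where $n_i$ is the normal at pixel $i$.

We use two classical facts [15, Sec. 6.8 and Ch. 9]. The Funk–Hecke formula states that, for a polynomial $F$ and $p\in\mathcal H_m$,
$$\int F(n\cdot n')p(n')\,d\nu(n')=\Big(\tfrac12\int_{-1}^1FP_m\,dt\Big)p(n). \tag{2}$$
The linearization formula states that
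$$P_\ell P_m=\sum_kc_{\ell mk}P_k,\qquad c_{\ell mk}\ge0,\quad \sum_kc_{\ell mk}=1, \tag{3}$$
with $c_{\ell mk}>0$ exactly for $k=|\ell-m|,|\ell-m|+2,\dots,\ell+m$. Comparing leading coefficients gives
$$c_{\ell,1,\ell+1}=\frac{\ell+1}{2\ell+1},\qquad c_{\ell,2,\ell+2}=\beta_\ell:=\frac{3(\ell+1)(\ell+2)}{2(2\ell+1)(2\ell+3)}. \tag{4}$$

*Definition 1 ([16]):* Points $n_i$ with positive weights $\mu_i$ form a *$t$-design* if $\sum_i\mu_ip(n_i)=\int p\,d\nu$ for all $p\in\mathcal V_t$. If no weights are mentioned, they are equal.

The vertices of the regular icosahedron form a 5-design, as do those of the regular dodecahedron. There is an absolute constant $C_0$ such that a $t$-design with $N$ points exists for every $t\ge1$ and every $N\ge C_0t^2$ [17].

### B. Normals as Spinors

Let $E_1,E_2,E_3$ be the Pauli matrices. They are Hermitian and traceless, with $\operatorname{tr}(E_kE_l)=2\delta_{kl}$. A nonzero $\xi=(u,v)^T\in\mathbb C^2$ determines a unit vector $n(\xi)$ by
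$$n(\xi)_k=\frac{\xi^*E_k\xi}{|\xi|^2},\qquad\text{so that}\qquad \sum_kn(\xi)_kE_k=\frac{2\xi\xi^*}{|\xi|^2}-I. \tag{5}$$
Every unit vector arises in this way, and $n(\xi)=n(\xi')$ exactly when $\xi$ and $\xi'$ are parallel over $\mathbb C$.

Let $\mathcal P_{a,b}$ be the space of complex polynomials that are homogeneous of degree $a$ in $(u,v)$ and of degree $b$ in $(\bar u,\bar v)$. Its dimension is $(a+1)(b+1)$. We say that $\xi_1,\dots,\xi_N$ *represent* the normals $n_i$ and a positive diagonal matrix $D$ if $n(\xi_i)=n_i$ and $|\xi_i|^{2d}=D_{ii}$.

*Lemma 1:* The map $p\mapsto|\xi|^{2d}p(n(\xi))$ is an isomorphism from the complexification of $\mathcal V_d$ onto $\mathcal P_{d,d}$. Hence, if the $\xi_i$ represent the $n_i$ and $D$, the complex range of $DS$ is $\{(p(\xi_i))_i:p\in\mathcal P_{d,d}\}$. For any invertible $2\times2$ complex matrix $g$, the vectors $g\xi_i$ represent new normals and a new diagonal matrix for which this range is unchanged.

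## IV. Problem Statement

### A. From Uniqueness to Conditioning

Throughout, $d\ge1$, the albedos $\varphi_i$ are positive, and $\operatorname{rank}S=M$. In particular, there are at least four distinct normals. As in [1], $X$ is a real $M\times J$ matrix. Lambertian radiance does not depend on the viewpoint, so the pixels may come from one camera or from several.

For a positive diagonal matrix $D$, put
$$A=DS,\qquad B=AX,\qquad Q=I-AA^\dagger,\qquad L=Q\odot(BB^T).$$
For $f\in\mathbb R^N$ we have
$$f^TLf=\|Q\operatorname{diag}(f)B\|_F^2=\min_\Delta\|\operatorname{diag}(f)B-A\Delta\|_F^2. \tag{6}$$
This is the part of a relative albedo change $f$ that no change of lighting can imitate. The identity $L\mathbf 1=0$ expresses the scale ambiguity.

*Definition 2:* The *gap* of a singular positive semidefinite matrix is its second smallest eigenvalue. Thus $\operatorname{gap}(L)$ is the minimum of (6) over unit vectors $f\perp\mathbf 1$.

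The two noise models of [1] correspond to two choices of $D$.

*Approximation noise, $D=I$.* The matrix $L$ equals $\Phi^{-1}\big[(I-SS^\dagger)\odot(YY^T)\big]\Phi^{-1}$. This is the matrix of [1, Alg. 1], written in relative coordinates. For $X=I$ it is the matrix in (1).

*Measurement noise, $D=\Phi$.* Now $B=Y$. Suppose each entry of $Y$ receives independent Gaussian noise of variance $\eta^2$. The differential of $Y$ with respect to $(\log\varphi,X)$ is $(f,\Delta)\mapsto\operatorname{diag}(f)Y+A\Delta$. By (6), $L/\eta^2$ is the Fisher information for $\log\varphi$ when $X$ is unknown. By the Cramér–Rao inequality, there is a unit vector $f\perp\mathbf 1$ such that every unbiased estimator of $\sum_if_i\log\varphi_i$ has variance at least $\eta^2/\operatorname{gap}(L)$.

For absolute rather than relative albedo errors under measurement noise, the corresponding quantity is
$$\Lambda=\operatorname{gap}(D^{-1}LD^{-1}).$$
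The two gaps coincide when $D=I$. This case also describes an untextured object, whose albedo we normalize to one.

### B. Isotropic Lighting

*Definition 3:* The matrix $X$ is *isotropic*, with weights $w_0,\dots,w_d\ge0$, if $XX^T$ is block diagonal and its block of degree $\ell$ is $\frac{4\pi w_\ell}{2\ell+1}I$. In that case
$$(SXX^TS^T)_{ij}=\sum_{\ell\le d}w_\ell P_\ell(n_i\cdot n_j). \tag{7}$$

The matrix $X=I$ is isotropic with $w_\ell=(2\ell+1)/4\pi$.

Point sources give a physical example. A unit source in direction $\omega$ produces the order-$d$ shading $\sum_{\ell\le d}\kappa_\ell P_\ell(n\cdot\omega)$. Here $\kappa_0=\frac14$, $\kappa_1=\frac12$, $\kappa_2=\frac5{16},\dots$ are the Legendre coefficients of $\max(t,0)$. If each of $J$ images has one such source and the directions form a $2d$-design, then $X$ is isotropic with
$$w_\ell=\frac{J\kappa_\ell^2}{2\ell+1}. \tag{8}$$

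## V. Arbitrary Lighting: A Universal Bound

Let $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ be the singular values of $B$, extended by zeros.

***Theorem 1:*** *For all normals with $\operatorname{rank}S=M$, every positive diagonal $D$, and every lighting matrix $X$,*
$$N\operatorname{gap}(L)\le\sum_{k=1}^{d+1}\sigma_k(B)^2\le(d+1)\|B\|_2^2. \tag{9}$$

The proof uses the following form of Hersch's centering.

*Lemma 2:* If $N\ge3$ and $\xi_1,\dots,\xi_N$ are nonzero and pairwise nonparallel, there is $g\in SL_2(\mathbb C)$ with $\sum_in(g\xi_i)=0$.

*Proof of Theorem 1:* The condition $\operatorname{rank}S=M$ is open, and both sides of (9) are continuous in the normals where it holds. We may therefore assume that the normals are distinct. Choose $\xi_i=(u_i,v_i)^T$ representing them and $D$.

The matrix $L$ depends only on $B$ and on the range of $A$. By Lemmas 1 and 2, we can change the normals and $D$, keeping both $B$ and this range fixed, so that $\sum_in_i=0$.

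Let $f_k\in\mathbb R^N$ list the $k$th coordinates of the normals. Then $f_k\perp\mathbf 1$ and $\sum_{k=1}^3|f_k|^2=N$. Hence
$$N\operatorname{gap}(L)\le\sum_{k=1}^3\|Q\operatorname{diag}(f_k)B\|_F^2. \tag{10}$$

We treat the three test vectors together. On $\mathbb C^N\otimes\mathbb C^2$, define
$$U=\sum_{k=1}^3\operatorname{diag}(f_k)\otimes E_k,\qquad T=(Q\otimes I_2)\,U\,\big((I-Q)\otimes I_2\big).$$
By (5), the $i$th diagonal block of $U$ fixes $\xi_i$ and negates $\xi_i^\perp=(-\bar v_i,\bar u_i)^T$. Thus $U$ is unitary and $\|T\|_2\le1$.

Let $\mathcal R$ be the range of $(I-Q)\otimes I_2$. It has dimension $2M$. Consider the two families of vectors
$$\big(p(\xi_i)\,\xi_i\big)_{i},\quad p\in\mathcal P_{d-1,d},\qquad\text{and}\qquad\big(q(\xi_i)\,\xi_i^\perp\big)_{i},\quad q\in\mathcal P_{d,d-1}.$$
The polynomials $pu$, $pv$, $q\bar u$ and $q\bar v$ belong to $\mathcal P_{d,d}$, so both families lie in $\mathcal R$ by Lemma 1.

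Since $\operatorname{rank}A=M$, evaluation at the $\xi_i$ is injective on $\mathcal P_{d,d}$. Each family therefore has dimension $d(d+1)$. The first is fixed by $U$ and the second is negated by $U$. So the families are orthogonal to each other, and $T$ vanishes on both. It also vanishes on $\mathcal R^\perp$. Consequently,
$$\operatorname{rank}T\le2(d+1)^2-2d(d+1)=2(d+1). \tag{11}$$

Let $Z$ be the orthogonal projector onto $(\ker T)^\perp$. Since $T=TZ$ and $\|T\|_2\le1$,
$$\|T(B\otimes I_2)\|_F^2\le\operatorname{tr}\big(Z(BB^T\otimes I_2)\big)\le2\sum_{k=1}^{d+1}\sigma_k(B)^2.$$
The last step uses (11) and Ky Fan's maximum principle, since each eigenvalue of $BB^T$ occurs twice in $BB^T\otimes I_2$.

Finally,
$$T(B\otimes I_2)=\sum_k\big(Q\operatorname{diag}(f_k)B\big)\otimes E_k.$$
Because $\operatorname{tr}(E_kE_l)=2\delta_{kl}$, its squared Frobenius norm is twice the right side of (10). This proves (9). □

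The factor $d+1$ is special to SHs. For comparison, let the rows $a_i$ of $A=B$ form a spherical 4-design in $\mathbb R^M$. Then $A^TA=\frac NMI$ and $L=I-\frac MN\big[(a_i\cdot a_j)^2\big]_{ij}$. The fourth moments of the sphere show that $L$ has eigenvalue $0$ on constants, $M/(M+2)$ on traceless quadratic forms, and $1$ on their orthogonal complement. Hence $N\operatorname{gap}(L)/\|B\|_2^2=M^2/(M+2)$, whereas Theorem 1 allows only $\sqrt M$.

## VI. Isotropic Lighting: The Optimal Shapes

We now fix an isotropic $X$ and vary the object. Put $\mu_i=D_{ii}^2/\sum_jD_{jj}^2$, and define
$$\tau(\ell,m)=\sum_{k>d}c_{\ell mk},\qquad\gamma_m=\sum_{\ell\le d}w_\ell\,\tau(\ell,m).$$
Then $\gamma_0=0$, and (4) gives
$$\gamma_1=\frac{d+1}{2d+1}\,w_d,\qquad\gamma_2=\beta_dw_d+\beta_{d-1}w_{d-1}. \tag{12}$$

### A. The Largest Gap

***Theorem 2:*** *Let $X$ be isotropic. For all normals with $\operatorname{rank}S=M$ and every positive diagonal $D$,*
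$$\Lambda\le\min(\gamma_1,\gamma_2). \tag{13}$$
*Equality holds if the normals, with weights $\mu_i$, form a $4d$-design.*

We first rewrite $\Lambda$. Equip functions on the pixels with the inner product $\langle f,g\rangle_\mu=\sum_i\mu_if_i\cdot g_i$, and identify a polynomial with its values at the normals. Let $\Pi$ be the orthogonal projector onto $\mathcal V_d$, applied componentwise to vector-valued functions.

Scaling $D$ does not change $\Lambda$, so we may take $D_{ii}^2=\mu_i$. Then (6) and (7) give
$$\Lambda=\min_{f\text{ nonconstant}}\frac{\sum_{\ell\le d}w_\ell\,\mathcal E_\ell(f)}{\operatorname{Var}_\mu(f)},\qquad\mathcal E_\ell(f)=\|(I-\Pi)(fh_\ell)\|_\mu^2. \tag{14}$$

Let $e(k,j)$ be the minimum of $\|h_k-p\|_\mu^2$ over vector-valued $p$ with components in $\mathcal V_j$. We need two monotonicity properties.

*Lemma 3:* For $k\ge1$ and $j\ge0$, we have $e(k+1,j+1)\le e(k,j)$. If $e(2,1)=e(1,0)$, then $\sum_i\mu_in_i=0$.

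*Lemma 4:* For $\ell\le d$ and $m\ge0$, we have $\tau(\ell,m+2)\ge\tau(\ell,m)$.

*Proof of Theorem 2:* For a vector-valued $g$, the number $\|(I-\Pi)g\|_\mu^2$ is a linear function of the Gram matrix $[g_i\cdot g_j]$. The Gram matrix of $h_m\otimes h_\ell$ has entries $(P_mP_\ell)(n_i\cdot n_j)$. Summing over the components $h_{m,a}$ of $h_m$, we get from (3)
$$\sum_a\mathcal E_\ell(h_{m,a})=\sum_{k>d}c_{\ell mk}\,e(k,d),\qquad\sum_a\operatorname{Var}_\mu(h_{m,a})=e(m,0).$$
Using the components of $h_1$ and of $h_2$ as test functions in (14) yields
$$\Lambda\,e(1,0)\le\gamma_1\,e(d+1,d), \tag{15}$$
$$\Lambda\,e(2,0)\le\beta_dw_d\,e(d+2,d)+\beta_{d-1}w_{d-1}\,e(d+1,d). \tag{16}$$

Both $e(1,0)$ and $e(2,0)$ are positive, since otherwise all normals would agree up to sign. Lemma 3 and the inclusion $\mathcal V_0\subset\mathcal V_1$ give
$$e(d+1,d)\le e(2,1)\le\min\{e(1,0),e(2,0)\},\qquad e(d+2,d)\le e(2,0). \tag{17}$$
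Substituting into (15) and (16) proves (13).

Now suppose the weighted normals form a $2d$-design. Then $\Pi$ has the kernel $K=\sum_{k\le d}(2k+1)P_k$. Since $|h_\ell|=1$,
$$\mathcal E_\ell(f)=\langle f,(I-T_\ell)f\rangle_\mu,\qquad(T_\ell f)_i=\sum_j\mu_j\,(KP_\ell)(n_i\cdot n_j)\,f_j.$$
By (3), $\frac12\int_{-1}^1KP_\ell P_m\,dt=1-\tau(\ell,m)$. If the normals also form a $(d+\ell+m)$-design, (2) therefore gives
$$(I-T_\ell)p=\tau(\ell,m)\,p\qquad\text{for }p\in\mathcal H_m. \tag{18}$$

For a $4d$-design, (18) applies to all $\ell\le d$ and $m\le2d$. So $\sum_\ell w_\ell(I-T_\ell)$ acts as $\gamma_m$ on $\mathcal H_m$ for $m\le2d$. Each $T_\ell$ is self-adjoint with range in $\mathcal V_{2d}$. On the orthogonal complement of $\mathcal V_{2d}$, the eigenvalue is thus $\sum_\ell w_\ell\ge\gamma_1$. By Lemma 4, $\gamma_m\ge\min(\gamma_1,\gamma_2)$ for all $m\ge1$. Hence equality holds in (13). □

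### B. Which Shapes Attain It

***Theorem 3:*** *In the setting of Theorem 2, suppose $0<\gamma_1\le\gamma_2$. If $\Lambda=\gamma_1$, then the normals, with weights $\mu_i$, form a $(2d+1)$-design. The converse holds if $d=2$ and $\gamma_1\le\min(w_0,\frac35w_1)$.*

*Proof:* Suppose $\Lambda=\gamma_1$. Then (15) and (17) force $e(d+1,d)=e(2,1)=e(1,0)$. By Lemma 3 the mean normal is zero, so $e(1,0)=1$. Thus $e(d+1,d)=1=\|h_{d+1}\|_\mu^2$, which says that $h_{d+1}$ is orthogonal to $\mathcal V_d$. For each $\ell\le d$, (3) gives
$$0=\Big|\sum_i\mu_i\,h_{d+1}(n_i)\otimes h_\ell(n_i)\Big|^2=\sum_kc_{d+1,\ell,k}\Big|\sum_i\mu_ih_k(n_i)\Big|^2.$$
The coefficients with $k=d+1\pm\ell$ are positive. As $\ell$ varies, these indices cover $1,\dots,2d+1$. The weighted normals therefore form a $(2d+1)$-design.

Conversely, let $d=2$ and take a 5-design. Then (18) applies whenever $\ell\le2$ and $\ell+m\le3$. In particular, $\sum_\ell w_\ell(I-T_\ell)$ acts as $0$ on $\mathcal H_0$ and as $\gamma_1$ on $\mathcal H_1$.

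A function orthogonal to both spaces has the form $f=p+q$, with $p\in\mathcal H_2$ and $q\perp\mathcal V_2$. We have $\mathcal E_0(f)=\|q\|_\mu^2$. The operator $I-T_1$ is positive semidefinite and acts as $\tau(1,2)=\frac35$ on $\mathcal H_2$, so $\mathcal E_1(f)\ge\frac35\|p\|_\mu^2$. Hence
$$\sum_\ell w_\ell\,\mathcal E_\ell(f)\ge w_0\|q\|_\mu^2+\tfrac35w_1\|p\|_\mu^2\ge\gamma_1\|f\|_\mu^2.$$
It follows that $\Lambda=\gamma_1$. □

***Corollary 1:*** *Let $d=2$, $D=I$ and $\operatorname{rank}S=9$. Suppose each of the $J$ images has one unit point source, and the source directions form a 4-design. Then*
$$\operatorname{gap}(L)\le\frac{3J}{256}=\frac9{127}\cdot\frac{\|SX\|_F^2}{N},$$
*with equality if and only if the normals form a 5-design. The least $N$ for which equality is possible is $12$. It is attained by the face normals of a regular dodecahedron.*

*Proof:* By (8), $(w_0,w_1,w_2)=J\big(\frac1{16},\frac1{12},\frac5{256}\big)$. These weights sum to $127J/768$, which equals $\|SX\|_F^2/N$ by (7). Also $\gamma_1=3J/256$, and all hypotheses of Theorem 3 hold.

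For the last assertion, let $F(t)=(1+t)(t^2-\frac15)^2$, which is nonnegative on $[-1,1]$. As in [16], applying the design identity to $F(n_1\cdot n)$ gives
$$\frac{32}{25N}=\frac{F(1)}N\le\frac12\int_{-1}^1F\,dt=\frac8{75}.$$
So $N\ge12$. The face normals of the dodecahedron are the vertices of an icosahedron, which form a 5-design. □

For point sources on a $2d$-design with even $d\ge4$, we have $\kappa_{d-1}=0$ and $\kappa_d\ne0$ [3]. Then $\gamma_2=\beta_dw_d<\gamma_1$. On a sphere sampled at a $4d$-design, the weakest albedo patterns are therefore linear in the normal for $d=2$, but quadratic in these higher orders.

## VII. Sharpness and the Single Viewpoint

### A. Freely Chosen Texture and Lighting

A distant camera sees only normals in an open hemisphere, and these never form a design. Nevertheless, Theorem 1 remains sharp for one camera.

***Theorem 4:*** *Let $N\ge16C_0d^2$. Both inequalities in (9) are equalities, with $B\ne0$, in each of the following cases.*

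1. *The normals form a $4d$-design, $D=I$ and $X=I$.*
2. *The normals are suitably chosen inside any prescribed open spherical cap, with suitable positive albedos $D=\Phi$ and a suitable real matrix $X$.*

*Moreover, among SH matrices of rank $M$, the largest gap of the NSFR test matrix in (1) is $(d+1)/4\pi$.*

*Proof:* A $4d$-design with $N$ points exists by [17]. For $X=I$, (12) gives $\gamma_1=(d+1)/4\pi$ and
$$\gamma_2=\frac32\Big(\frac{d+2}{2d+3}+\frac d{2d+1}\Big)\gamma_1>\gamma_1.$$
Theorem 2 now proves the last assertion. On the design, $S^TS=\frac N{4\pi}I$. So all $M$ squared singular values of $B=S$ equal $N/4\pi$, which proves case 1.

For case 2, let the $\xi_i$ represent this design and $D=I$. After a unitary change of coordinates, no $\xi_i$ has first entry zero. Apply $\operatorname{diag}(1,\varepsilon)$. As $\varepsilon\to0$, all the represented normals tend to one point. Another unitary matrix moves that point to the center of the cap.

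For small $\varepsilon$, let $S'$ be the resulting SH matrix and $\Phi$ the resulting diagonal matrix. By Lemma 1, $\Phi S'$ has the same range as $S$. With $X=(\Phi S')^\dagger S$, the matrices $B$, $Q$ and $L$ are those of case 1. □

For $d=2$, twenty pixels suffice. Take the vertices of a regular dodecahedron as normals, with $D=I$ and $X=I$. Then $4\pi L=9I-\frac1{20}[K(n_i\cdot n_j)^2]$. At graph distances $0,\dots,5$, the kernel $K$ takes the values
$$9,\quad\tfrac83+\sqrt5,\quad\tfrac13,\quad-\tfrac53,\quad\tfrac83-\sqrt5,\quad3.$$
The adjacency eigenvalues of this distance-regular graph are $3,\sqrt5,1,0,-2,-\sqrt5$. On the corresponding eigenspaces, $\frac1{20}[K(n_i\cdot n_j)^2]$ acts as $9,6,\frac{244}{45},4,\frac{20}9,\frac23$. Hence $\operatorname{gap}(L)=3/4\pi$.

### B. Fixed Lighting

Case 2 adapts the lighting to the object. It places no bound on the size of $X$ and no positivity constraint on the light. When the lighting is fixed, a narrow range of normals is costly.

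***Proposition 1:*** *Let $X$ be isotropic. Put $\bar n=\sum_i\mu_in_i$ and $r=\max_i|n_i-\bar n|$. Then*
$$\Lambda\le\gamma_1r^{2d}.$$
*If all $w_\ell$ are positive, the exponent is optimal: there is a family of normals with $D=I$, $r\to0$ and $\Lambda\ge cr^{2d}$, for some constant $c>0$.*

*Proof:* See Appendix E. □

## VIII. Concluding Remarks

The rank condition of [1] has a sharp quantitative counterpart. In the order-$d$ model, the information about the weakest albedo pattern is limited by $d+1$ singular values of the data. Under any isotropic lighting, no shape is better conditioned than a sphere sampled on a $4d$-design. With nine harmonics and equal point sources on a 4-design, the optimal untextured shapes are exactly those whose normals form 5-designs.

These statements concern the first-order conditioning of the truncated model. They do not bound the bias caused by truncation. The exact optimum for a fixed lighting, with the normals confined to a hemisphere, remains open.

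## Appendix A: Proof of Lemma 1

By (5), a monomial of degree at most $d$ in $n(\xi)$, multiplied by $|\xi|^{2d}$, is a product of $d$ Hermitian forms in $\xi$. It therefore lies in $\mathcal P_{d,d}$. The map is injective because $n(\xi)$ covers the sphere, and both spaces have dimension $(d+1)^2$. So it is an isomorphism.

Evaluating at the $\xi_i$ gives the description of the range. The last assertion holds because $p\mapsto p\circ g$ is a bijection of $\mathcal P_{d,d}$. □

## Appendix B: Proof of Lemma 2

Normalize $|\xi_i|=1$, and put $F(g)=\sum_i\log|g\xi_i|$ for $g\in SL_2(\mathbb C)$. No unit vector is orthogonal to two of the $\xi_i$. By compactness, there is $\varepsilon>0$ such that every unit vector $a$ satisfies $|a^*\xi_i|\ge\varepsilon$ for all but at most one $i$.

Let $g$ have singular values $s\ge1$ and $1/s$, and let $a$ be a top right singular vector. Then $|g\xi_i|\ge\max(s|a^*\xi_i|,1/s)$. Therefore
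$$F(g)\ge(N-2)\log s+(N-1)\log\varepsilon.$$
Since $N\ge3$, the function $F$ attains its minimum at some $g$. The curve $e^{tE_k}g$ stays in $SL_2(\mathbb C)$, and the derivative of $F$ along it at $t=0$ is $\sum_in(g\xi_i)_k$. This must vanish for $k=1,2,3$. □

## Appendix C: Proof of Lemma 3

Extend each $h_k$ to a vector of homogeneous harmonic polynomials on $\mathbb R^3$. Directional derivatives preserve harmonicity, so
$$(a\cdot\nabla)h_{k+1}=(k+1)\,G_k(a)\,h_k$$
for a matrix $G_k(a)$ that is linear in $a\in\mathbb R^3$. Euler's identity gives
$$G_k(n)h_k(n)=h_{k+1}(n). \tag{19}$$

Rotations act on $h_k$ and $h_{k+1}$ by orthogonal matrices. Hence the singular values of $G_k(n)$ are the same for all unit vectors $n$, and we compute them at $n=(0,0,1)$. In spherical coordinates $(\rho,\theta,\phi)$, the associated Legendre functions satisfy
$$\partial_z\big[\rho^{k+1}P_{k+1}^m(\cos\theta)e^{\mathrm im\phi}\big]=(k+1+m)\,\rho^kP_k^m(\cos\theta)e^{\mathrm im\phi}$$
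for $0\le m\le k$. The derivative vanishes for $m=k+1$.

Up to a factor depending only on $m$, the normalizing constant in $h_k$ is $\sqrt{(k-m)!/(k+m)!}$. The singular values are therefore
$$\sqrt{1-\frac{m^2}{(k+1)^2}},\qquad-k\le m\le k.$$
So $G_k(n)$ is a contraction, and the singular value $1$ is simple. By (19), the vectors whose norm it preserves are exactly the multiples of $h_k(n)$.

If $p$ has components in $\mathcal V_j$, then $G_k(n)p(n)$ has components in $\mathcal V_{j+1}$. By (19),
$$|h_{k+1}(n)-G_k(n)p(n)|\le|h_k(n)-p(n)|$$
at every unit vector $n$. This proves $e(k+1,j+1)\le e(k,j)$.

For $k=1$ and $j=0$, the best $p$ is the mean $\bar n=\sum_i\mu_in_i$. If $e(2,1)=e(1,0)$, then $n_i-\bar n$ must be a multiple of $n_i$ for every $i$. If $\bar n\ne0$, all normals would equal $\pm\bar n/|\bar n|$. This contradicts $\operatorname{rank}S\ge4$. □

## Appendix D: Proof of Lemma 4

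Recall that $1-\tau(\ell,m)=\frac12\int_{-1}^1KP_\ell P_m\,dt$. The Legendre recurrences give
$$K=P_d'+P_{d+1}',\qquad P_m-P_{m+2}=\frac{2m+3}{(m+1)(m+2)}(1-t^2)P_{m+1}'.$$
Hence $\tau(\ell,m+2)-\tau(\ell,m)$ is a positive multiple of
$$\sum_{b\in\{d,d+1\}}\int_{-1}^1(1-t^2)P_{m+1}'P_b'P_\ell\,dt.$$

Apply the self-adjoint operator $\frac d{dt}(1-t^2)\frac d{dt}$ to $P_aP_b$ and integrate against $P_\ell$. Legendre's equation gives
$$2\int_{-1}^1(1-t^2)P_a'P_b'P_\ell\,dt=\big[a(a+1)+b(b+1)-\ell(\ell+1)\big]\int_{-1}^1P_aP_bP_\ell\,dt.$$
The integral on the right is nonnegative by (3). The bracket is nonnegative because $b\ge d\ge\ell$. Taking $a=m+1$ finishes the proof. □

## Appendix E: Proof of Proposition 1

The homogeneous extension of $h_{d+1}$ satisfies $|h_{d+1}(x)|=|x|^{d+1}$. Also, $h_{d+1}(n)-h_{d+1}(n-\bar n)$ has degree at most $d$ in $n$. Therefore
$$e(d+1,d)\le\sum_i\mu_i|n_i-\bar n|^{2d+2}\le r^{2d}e(1,0).$$
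The upper bound follows from (15).

For the lower bound, fix $z_1,\dots,z_N\in\mathbb C$ such that evaluation at these points is injective on polynomials of degree at most $2d$ in each of $z$ and $\bar z$. For $0<\varepsilon\le1$, take the normals and the matrix $D$ represented by $\xi_i=(1,\varepsilon z_i)^T$. These normals lie within $O(\varepsilon)$ of one another.

By Lemma 1, the complex range of $A$ is spanned by the vectors $(z_i^a\bar z_i^b)_i$ with $a,b\le d$. Thus $\operatorname{rank}S=M$, and $Q$ does not depend on $\varepsilon$.

Apply Lemma 1 to $u^d\bar u^d$ and $v^d\bar u^d$. This gives $x_0,x_1\in\mathbb C^M$, independent of $\varepsilon$, such that
$$Ax_0=\mathbf 1,\qquad Ax_1=\varepsilon^d\zeta,\qquad\text{where }\zeta=(z_i^d)_i.$$
All $w_\ell$ are positive, so $X$ has full row rank and $x_0,x_1$ lie in its complex range. By (6), there is $c_1>0$, independent of $\varepsilon$, with
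$$f^TLf\ge c_1\varepsilon^{2d}\big(|Qf|^2+|Q(f\odot\zeta)|^2\big).$$

Suppose the expression in parentheses vanishes for a real $f$. By the choice of the $z_i$, we then have $f_i=p(z_i,\bar z_i)$, where both $p$ and $z^dp$ have degree at most $d$ in each variable. So $p$ does not involve $z$. Since $f$ is real, $p$ equals its conjugate, and hence $p$ is constant.

The expression in parentheses is thus a fixed positive definite form on $\mathbf 1^\perp$. It follows that $\operatorname{gap}(L)\ge c_2\varepsilon^{2d}$ for some $c_2>0$.

By the least squares formula in (6), replacing $D$ with $I$ decreases the gap by a factor of at most $\max_iD_{ii}^2$. This factor is bounded as $\varepsilon\to0$. Since $r=O(\varepsilon)$, the claim follows. □
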